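# Sharp thresholds for a single Newton step in the proximal point algorithm for monotone second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu and Chen gave conditions under which one Fischer-Burmeister Newton step approximately solves each late proximal subproblem of a monotone second-order cone complementarity problem. We determine how little smoothness and regularization such a step can tolerate near a nondegenerate, possibly nonisolated solution at which a local error bound holds. Suppose that the Jacobian is Hölder continuous with exponent $\nu$, that the proximal parameter is the $\theta$th power of the residual, and that one full Newton step is taken per subproblem. If $\theta<4\nu/(1+\nu)$, the distance to the solution set converges locally and superlinearly to zero, and we find its exact worst-case order. For every other $\theta$, an example in three variables has cycles starting arbitrarily close to a solution. The usual choice $\theta=1$ is therefore safe exactly when $\nu>1/3$. We also find the threshold for a general modulus of continuity, and sharp smoothness thresholds for the geometric parameters used by Wu and Chen.

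**Keywords** Complementarity problem · Second-order cone · Proximal point algorithm · Regularized Newton method · Order of convergence

## 1 Introduction

Given a continuously differentiable monotone mapping $F:\Re^n\to\Re^n$, the second-order cone complementarity problem (SOCCP) asks for a vector $x$ with

$$\mathrm{SOCCP}(F):\quad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

Here $\mathcal K$ is a Cartesian product of cones $\mathcal K^l=\{(x_0,\tilde x)\in\Re\times\Re^{l-1}:\|\tilde x\|\le x_0\}$. The case $\mathcal K=\Re^n_+$ is the nonlinear complementarity problem (NCP). A solution $x^*$ is *nondegenerate* if $x^*+F(x^*)\in\operatorname{int}\mathcal K$.

The proximal point algorithm (PPA) takes as $x^{k+1}$ an approximate solution of $\mathrm{SOCCP}(F^k)$, where

$$F^k(x):=F(x)+c_k(x-x^k),\qquad c_k>0. \tag{1.2}$$

Under an error bound, it converges superlinearly if $c_k\to0$ and the subproblems are solved accurately enough [11, 14]. For NCPs with a nondegenerate limit, Yamashita and Fukushima [16] showed that one Newton step per subproblem eventually suffices. Wu and Chen [15] proved a counterpart for (1.1), with $c_k=c_0\alpha^k$, a twice continuously differentiable $F$, and a slightly relaxed acceptance test. Related methods for degenerate NCPs and for general cones appear in [4] and [3].

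This paper asks how far the smoothness of $F$ and the size of $c_k$ can be reduced before a single step stops working. The two questions are linked. When solutions are not isolated, the inverse of the Newton matrix can have norm of order $1/c_k$, and it amplifies the linearization error.

The same issue arises for regularized Newton methods [10, 18] and proximal Newton methods [12, 17], whose parameter is a power of the residual. Lee and Wright [9] give a recent and general treatment, covering generalized equations, Hölderian error bounds and non-Lipschitz Jacobians. For the analogous question about Levenberg-Marquardt methods, see [7]. Let $d$ be the distance to the solution set, let the Jacobian be $\nu$-Hölder, and let $c$ be of order $d^\theta$. The usual argument bounds the step $\Delta$ by $O(d+d^{1+\nu}/c)$ and the new distance by $O(c\|\Delta\|+\|\Delta\|^{1+\nu})$. It gives superlinear convergence for

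$$0<\theta<\frac{\nu(2+\nu)}{1+\nu}. \tag{1.3}$$

We know of no earlier result for the present setting that goes beyond (1.3) or identifies the true boundary.

We show that, near a nondegenerate solution with a local error bound, the exact range for full Newton steps is

$$0<\theta<\frac{4\nu}{1+\nu}. \tag{1.4}$$

Inside this range we find the exact worst-case order of convergence of the distance to the solution set. On and beyond its upper boundary, the method can cycle. For Lipschitz Jacobians, (1.4) replaces $\theta<3/2$ by $\theta<2$. For $\theta=1$, it replaces $\nu>(\sqrt5-1)/2$ by $\nu>1/3$. The gain comes from monotonicity, which forces extra regularity on the Jacobian in directions parallel to the solution set. The matching examples are strictly feasible monotone NCPs in three variables.

The same estimates and examples apply to the algorithm of [15] itself. They show which smoothness, on two natural scales, guarantees that its first Newton point is eventually acceptable.

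Throughout, $\bar X$ is the solution set of (1.1), which is closed and convex [5, Theorem 2.3.5]. We write $\bar x$ for the projection of $x$ onto $\bar X$ and put $d(x):=\|x-\bar x\|$. Norms are Euclidean or spectral, $F'$ is the Jacobian of $F$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The letter $C$ denotes positive constants that do not depend on the current point, the proximal parameter or the iteration index. The notation $a\asymp b$ means $a/C\le b\le Ca$.

Section 2 collects background material. Section 3 estimates a single Newton step, and Sect. 4 constructs the examples. The thresholds, which are the main results, are proved in Sect. 5. Section 6 concludes.

## 2 Preliminaries

This section introduces the measures of smoothness, the Newton step and the algorithm of [15].

### 2.1 Moduli of continuity

A *modulus* is a continuous nondecreasing function $\omega:[0,t_0]\to[0,1]$ such that $\omega(0)=0$, $\omega(t)\ge t$, and $\omega(t)/t$ is nonincreasing. A matrix function $M$ *has modulus* $\omega$ on a set if $\|M(x)-M(x')\|\le C\omega(\|x-x'\|)$ for all points of the set with $\|x-x'\|\le t_0$.

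For small $t>0$ and $j=1,2$, define

$$\rho_j(t):=\max\{\rho\in[0,t]:\rho\,\omega(\rho)^j\le t^2\},\qquad m_j(t):=\omega(\rho_j(t)). \tag{2.1}$$

Then

$$\rho_1(t)m_1(t)=t^2,\qquad t\le m_1(t)\le m_2(t)\le\omega(t). \tag{2.2}$$

The function $m_1$ is nondecreasing, and $m_1(t)/t=(\omega(\rho_1)/\rho_1)^{1/2}$ is nonincreasing. Hence $t\asymp t'$ implies $m_1(t)\asymp m_1(t')$.

For the Hölder modulus $\omega(t)=t^\nu$, $0<\nu\le1$, we have $m_j(t)=t^{\beta_j}$, where

$$\beta_1:=\frac{2\nu}{1+\nu},\qquad \beta_2:=\max\Big\{\nu,\frac{2\nu}{1+2\nu}\Big\}. \tag{2.3}$$

We also use $\omega_\kappa(t):=\exp(-\kappa\sqrt{\ln(1/t)})$ with $\kappa>0$, which is a modulus near zero. Here $L=\ln(1/\rho_1)$ solves $L+\kappa\sqrt L=2\ln(1/t)$. Thus $\sqrt L=\sqrt{2\ln(1/t)}+O(1)$, and

$$m_1(t)\asymp\exp\big(-\kappa\sqrt{2\ln(1/t)}\big). \tag{2.4}$$

Finally, if $M+M^T$ is positive semidefinite, as it is when $M$ is the Jacobian of a monotone mapping, then

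$$\|(M+M^T)u\|^2\le4\|M\|\langle u,Mu\rangle\quad\text{for all }u. \tag{2.5}$$

### 2.2 The Fischer-Burmeister function and the Newton step

On each block of $\mathcal K$, the Jordan product is $x\circ y=(\langle x,y\rangle,\,x_0\tilde y+y_0\tilde x)$. Let $L_x$ be the symmetric matrix of the blockwise map $y\mapsto x\circ y$. The Fischer-Burmeister function is

$$\phi(x,y):=z-x-y,\qquad z:=(x\circ x+y\circ y)^{1/2}\in\mathcal K.$$

We use three known facts.

**(F1)** $\phi(x,y)=0$ if and only if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$ [8].

**(F2)** $\|\phi(x,y)\|\asymp\|x-\Pi_{\mathcal K}(x-y)\|$, uniformly in $x$ and $y$ [1].

**(F3)** Where $z\in\operatorname{int}\mathcal K$, the function $\phi$ is infinitely differentiable, with partial Jacobians $-A$ and $-B$, where $A=I-L_z^{-1}L_x$ and $B=I-L_z^{-1}L_y$. Moreover, $\langle A^Tp,B^Tp\rangle\ge0$ for all $p$; see [8] and [13, Lemma 4.1].

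Put $\Phi(x):=\phi(x,F(x))$ and $\Phi^k(x):=\phi(x,F^k(x))$. From now on, $A$ and $B$ are evaluated at $(x,F(x))$. A full Newton step for the subproblem with center $x$ and parameter $c$, started at $x$, leads to

$$N_c(x):=x+\big(A+B(F'(x)+cI)\big)^{-1}\Phi(x). \tag{2.6}$$

At a nondegenerate solution, $z=x+F(x)$, so $A+B=I$. Near such a solution, $A$ and $B$ are Lipschitz continuous and $A+B=I+O(d(x))$. We may therefore define

$$Q:=(A+B)^{-1}B,\qquad W:=I-Q+QF'(x)=-(A+B)^{-1}\Phi'(x).$$

The matrix $Q$ is also Lipschitz continuous, and (2.6) becomes

$$(W+cQ)(N_c(x)-x)=(A+B)^{-1}\Phi(x). \tag{2.7}$$

**Lemma 2.1** *For $x$ near a nondegenerate solution and $0<c\le1$, we have $\|2Q-I\|\le1$. The matrix $W+cQ$ is nonsingular, and $\|(W+cQ)^{-1}\|\le C/c$.*

*Proof* For any square matrix $M$,

$$\|(2M-I)p\|^2=\|p\|^2-4\langle Mp,(I-M)p\rangle.$$

By (F3), the last inner product is nonnegative for $M=Q^T$. Hence $\|2Q-I\|\le1$, and the inner product is nonnegative for $M=Q$ as well.

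Suppose that $(W+cQ)v=g$, and put $p=v-(F'+cI)v$. Then $Qp=v-g$ and $(I-Q)p=g-(F'+cI)v$. Thus $\langle v-g,(F'+cI)v-g\rangle\le0$. Monotonicity now gives $c\|v\|^2\le(2+\|F'\|)\|g\|\|v\|$. □

This inverse bound is the one used in [15, Lemma 4.5], where it is derived under the additional Assumption 4.4 of that paper.

### 2.3 Proximal point algorithm

Let $P_c(x)$ be the exact solution of the subproblem with center $x$ and parameter $c$. It satisfies [14]

$$\langle x-P_c(x),P_c(x)-x'\rangle\ge0\ \text{ for }x'\in\bar X,\qquad \|P_c(x)-x\|\le d(x). \tag{2.8}$$

Write $p^k:=P_{c_k}(x^k)$ and $x_N^k:=N_{c_k}(x^k)$. Wu and Chen measure accuracy by the merit function of [2],

$$f^k(x):=\tfrac12\|\Phi^k(x)\|^2+\tfrac12\|\Pi_{\mathcal K}(x\circ F^k(x))\|^2.$$

For $0\le r<1$, their test for a point $x$ is the following.

**Criterion 2.1($r$)**

$$f^k(x)\le\frac{c_k^6\min\{1,\|x-x^k\|^{4(1-r)}\}}{18\max\{\sqrt2,\|F^k(p^k)\|,\|p^k\|\}^2}.$$

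We also consider Rockafellar's relative test [14].

**Criterion 2.2** $\|x-p^k\|\le\eta_k\|x-x^k\|$, where $\eta_k\ge0$ and $\sum_k\eta_k<\infty$.

**Algorithm 2.1** [15, Algorithm 3.1]

Step 0. Fix $\alpha,c_0\in(0,1)$ and $x^0\in\Re^n$, and let $k=0$.

Step 1. Stop if $\Phi(x^k)=0$.

Step 2. With $c_k=c_0\alpha^k$, find $x^{k+1}$ satisfying Criterion 2.1(0). Increase $k$ by one and return to Step 1.

The main theorem of [15] gives conditions under which $x_N^k$ eventually satisfies Criterion 2.1($r$) for each $r\in(0,1)$.

## 3 An estimate for a single Newton step

In this section we fix a solution $x^*$ and a modulus $\omega$, and make three assumptions.

**Assumption 3.1** The solution $x^*$ is nondegenerate.

**Assumption 3.2** $d(x)\le C\|x-\Pi_{\mathcal K}(x-F(x))\|$ for all $x$ near $x^*$.

**Assumption 3.3** $F'$ has modulus $\omega$ near $x^*$.

By (F2) and the Lipschitz continuity of $\Phi$, we have $\|\Phi(x)\|\asymp d(x)$ near $x^*$. Define

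$$S:=\ker\Phi'(x^*),\qquad \Omega:=\tfrac12\big(F'(x^*)-F'(x^*)^T\big),$$

$$G(x):=F(x)-F(x^*)-\Omega(x-x^*).$$

Since $\Omega$ is skew-symmetric, $G$ is monotone.

**Lemma 3.1** *We have $\bar X\subseteq x^*+S$. For some $\ell>0$, these sets coincide in the open ball of radius $3\ell$ about $x^*$, and $G$ vanishes on $\bar X$ in that ball.*

*Proof* Since $\Phi$ vanishes on $\bar X$, the tangent cone to $\bar X$ at $x^*$ is contained in $S$. Conversely, for $u\in S$ the error bound gives $d(x^*+tu)=o(t)$. The tangent cone is therefore the subspace $S$. By convexity, $x^*$ lies in the relative interior of $\bar X$, whose affine hull is $x^*+S$.

For $x,x'\in\bar X$, complementarity gives $\langle F(x)-F(x'),x-x'\rangle\le0$, and monotonicity forces equality. Take $x$ in the ball and $x'=x+tu$ with $u\in S$. Letting $t\to0$ gives $\langle u,F'(x)u\rangle=0$. By (2.5),

$$F'(x)u=-F'(x)^Tu. \tag{3.1}$$

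For any $h\in\Re^n$, the function $t\mapsto\langle F(x+th)-F(x^*+th),x-x^*\rangle$ is nonnegative and vanishes at zero. Its derivative there is zero, so

$$(F'(x)-F'(x^*))^T(x-x^*)=0.$$

Together with (3.1), this shows that $F'(x^*+tu)u=\Omega u$ whenever $u\in S$ and $x^*+tu$ lies in the ball. Integration in $t$ proves that $G$ vanishes there. □

It follows that $x-\bar x\perp S$ for $x$ near $x^*$, and that $G'(\bar x)u=G'(\bar x)^Tu=0$ for $u\in S$. Continuity alone would bound $G'(x)u$ and $G'(x)^Tu$ by $C\omega(d(x))\|u\|$. The next lemma improves on this by combining monotonicity with the classical argument for Landau's interpolation inequality.

**Lemma 3.2** *For $x\notin\bar X$ near $x^*$ and $u\in S$,*

$$\|G'(x)^Tu\|\le Cm_1(d(x))\|u\|,\qquad \|G'(x)u\|\le Cm_2(d(x))\|u\|.$$

*Proof* Let $\|u\|=1$. If $\|x-x^*\|<2\ell$, then $G(\bar x\pm\ell u)=0$. Monotonicity gives $\langle G(x),x-\bar x\mp\ell u\rangle\ge0$. Hence

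$$|\langle u,G(x)\rangle|\le\ell^{-1}\|G(x)\|\,d(x)\le Cd(x)^2. \tag{3.2}$$

Now let $x$ be close to $x^*$, put $d=d(x)$, and take $0<\rho\le d$ and a unit vector $h$. Apply (3.2) at $x$ and at $x+\rho h$. By the mean value theorem, some point $x'$ between them satisfies

$$|\langle u,G'(x')h\rangle|\le Cd^2/\rho. \tag{3.3}$$

Thus $|\langle u,G'(x)h\rangle|\le C(d^2/\rho+\omega(\rho))$. The choice $\rho=\rho_1(d)$ proves the first inequality.

If $\rho_2(d)=d$, the second inequality follows from $G'(\bar x)u=0$. Otherwise $d^2/\rho_2(d)=m_2(d)^2$. Taking $h=u$ and $\rho=\rho_2(d)$ in (3.3), and using (2.5), we get

$$\|(G'(x')+G'(x')^T)u\|\le Cm_2(d).$$

The same bound holds at $x$, because $\omega(\|x-x'\|)\le m_2(d)$. The first inequality and $m_1\le m_2$ complete the proof. □

We next transfer these bounds to the Newton equation. For the rest of the section, $d=d(x)$, the functions $m_j$ are evaluated at $d$, and matrices are evaluated at $x$ unless stated otherwise. Put

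$$e:=(A+B)^{-1}\big(\Phi(x)-\Phi'(x)(x-\bar x)\big).$$

**Lemma 3.3** *Let $x\notin\bar X$ be near $x^*$. For $u\in S$, put $u_\pm:=u\pm\Omega u$. Then:*

(a) *$\|Qu_--u\|+\|Q^Tu_+-u\|\le Cd\|u\|$ and $\langle u_+,u-Qu_-\rangle\ge0$.*

(b) *$\|W^Tu_+\|\le Cm_1\|u\|$.*

(c) *$\|e\|\le C\omega(d)d$ and $|\langle u_+,e\rangle|\le Cm_1d\|u\|$.*

*Proof* (a) Skew-symmetry gives $\|u_+\|=\|u_-\|$. Let $\bar Q=Q(\bar x)$. Since $W(\bar x)u=0$ and $F'(\bar x)u=\Omega u$, we have $\bar Qu_-=u$. Equivalently, $(2\bar Q-I)u_-=u_+$.

By Lemma 2.1, the vector $(2\bar Q-I)^Tu_+$ has norm at most $\|u_-\|$. Its inner product with $u_-$ is $\|u_-\|^2$, so it equals $u_-$. This means that $\bar Q^Tu_+=u$. The first assertion now follows from $\|Q-\bar Q\|\le Cd$. The second follows from

$$2\langle u_+,u-Qu_-\rangle=\|u_+\|^2-\langle u_+,(2Q-I)u_-\rangle\ge0.$$

(b) By (a),

$$W^Tu_+=\Omega u+F'(x)^Tu+O(d\|u\|)=G'(x)^Tu+O(d\|u\|).$$

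Apply Lemma 3.2 and $d\le m_1$.

(c) Let $x_t=\bar x+t(x-\bar x)$. On this segment $\Phi'=-W+O(d)$, so

$$e=\int_0^1\big(W(x)-W(x_t)\big)(x-\bar x)\,dt+O(d^2).$$

The first bound holds because $W$ has modulus $\omega$. The second follows from (b), applied at $x$ and at $x_t$, since $d(x_t)\le d$. □

We can now estimate the step. As in analyses of singular problems such as [6, 10], we split the error along $S$ and $S^\perp$.

**Theorem 3.1** *Under Assumptions 3.1–3.3, there are $C,\delta>0$ with the following property. If $\|x-x^*\|\le\delta$, $d=d(x)>0$ and $m_1(d)^2/\delta\le c\le\delta$, then*

$$d(N_c(x))\le Cd\Big(c+\omega(d)+\frac{m_1(d)}{c}\min\{m_2(d),\sqrt c\}\Big), \tag{3.4}$$

$$\|N_c(x)-\bar x\|\le Cd\Big(c+\omega(d)+\frac{m_1(d)}{c}\Big). \tag{3.5}$$

*Proof* The constants below are independent of $\delta$, once $\delta$ is small. Write $N_c(x)-\bar x=u+v$ with $u\in S$ and $v\perp S$. By (2.7) and the definition of $W$,

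$$(W+cQ)(u+v)=e+cQ(x-\bar x),\qquad Wu=(u-Qu_-)+QG'u. \tag{3.6}$$

The matrix $W(x^*)$ is injective on $S^\perp$, so $\|v\|\le C\|(W+cQ)v\|$ for small $\delta$. With Lemma 3.3, this gives

$$\|v\|\le C\big((\omega(d)+c)d+(d+c)\|u\|+\|G'u\|\big). \tag{3.7}$$

Put $\tau:=\|(G'+G'^T)u\|$. By (2.5) and Lemma 3.2,

$$\tau^2\le C\langle u,G'u\rangle,\qquad \|G'u\|\le\min\{Cm_2\|u\|,\ \tau+Cm_1\|u\|\}. \tag{3.8}$$

The second identity in (3.6) and Lemma 3.3(a) yield

$$\langle u_+,(W+cQ)u\rangle\ge\langle u,G'u\rangle+c\|u\|^2-Cd\|u\|\big(\|G'u\|+c\|u\|\big).$$

On the other hand, $u$ is orthogonal to $x-\bar x-v$. The first identity in (3.6) therefore gives

$$\begin{aligned}\langle u_+,(W+cQ)u\rangle&=\langle u_+,e\rangle-\langle W^Tu_+,v\rangle+c\langle Q^Tu_+-u,\,x-\bar x-v\rangle\\&\le Cm_1\|u\|(d+\|v\|).\end{aligned}$$

Combining these inequalities with (3.7), (3.8) and $d\le m_1$, we obtain

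$$\begin{aligned}\tau^2+c\|u\|^2&\le Cm_1\|u\|\big(d+\tau+(m_1+c)\|u\|\big)\\&\le Cm_1d\|u\|+\tfrac12\tau^2+C(m_1^2+m_1c)\|u\|^2.\end{aligned}$$

The hypotheses imply $m_1^2+m_1c\le2\delta c$. For small $\delta$, the last two terms can thus be absorbed on the left. Hence

$$\|u\|\le Cm_1d/c,\qquad \tau\le Cm_1d/\sqrt c. \tag{3.9}$$

Since $m_1\le\sqrt c$, (3.8) now gives $\|G'u\|\le C(m_1d/c)\min\{m_2,\sqrt c\}$. Also $d\le m_1\le\min\{m_2,\sqrt c\}$ and $m_1\le\omega(d)$. So (3.7) bounds $\|v\|$ by the right side of (3.4), and (3.5) follows from (3.9).

Finally, $\|u\|\le Cm_1^2/c\le C\delta$. For small $\delta$, Lemma 3.1 gives $\bar x+u\in\bar X$, so $d(N_c(x))\le\|v\|$. □

## 4 A family of examples

To show that these estimates lead to sharp results, we prescribe the Jacobian of a planar monotone mapping at a sequence of points. The prescribed entries may be as large as Lemma 3.2 permits.

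Let $\Gamma\ge8$ be an absolute constant, fixed in the next proof. Put $R:=1/\Gamma$ and $w(y):=y^2/(1+y^2)$. Given a modulus $\omega$ and constants $K\ge1$ and $\delta>0$, a *node* is a tuple $(s,y,\mu_1,\mu_2,\epsilon)$ with

$$|s|<R,\qquad 0<|y|\le\delta,\qquad 0\le\mu_j\le Km_j(|y|),\qquad |\epsilon|\le K\omega(|y|).$$

A family of nodes is *separated* if the intervals $[y-|y|/2,\,y+|y|/2]$ are pairwise disjoint.

**Lemma 4.1** *For every $\omega$ and $K$ there is $\delta\in(0,1/2]$ such that, for every separated family of nodes, some monotone $C^1$ mapping $H:\Re^2\to\Re^2$ has the following properties.*

(a) *$H'$ has modulus $\omega$ on $\Re^2$, and $\partial_yH_2\ge5/6$.*

(b) *$H_2(s,0)=0$ for all $s$, and $H_1(s,0)=0$ for $|s|\le R$. Also $H(0,y)=(0,y)$ if $y$ lies in none of the intervals of the nodes.*

(c) *At each node, with $\sigma:=\Gamma w(y)+\frac34(\mu_1^2+\mu_2^2)$,*

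$$H(s,y)=(0,y),\qquad H'(s,y)=\begin{pmatrix}\sigma&\mu_1\\ \mu_2&1+\epsilon\end{pmatrix}.$$

*Proof* Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$. Then $|\chi'|$ is smooth too. Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Take $\delta$ so small that $K\omega(\delta)\le1$. Define

$$T(s):=\int_0^s\chi(t/R)\,dt,\qquad H^0(s,y):=\big(\Gamma[w(y)T(s)+s-T(s)],\ y\big).$$

We have $\Gamma|T|\le2$ and $\partial_sH_1^0\ge\Gamma w$. For $|s|\le R$, we have $H_1^0=\Gamma w(y)s$.

Consider a node $(\hat s,\hat y,\mu_1,\mu_2,\epsilon)$. Put $d=|\hat y|$, $\xi=s-\hat s$, $\zeta=y-\hat y$ and $h_j=\rho_j(d)/(4K^j)$. By (2.1),

$$h_j\le d/4,\qquad \mu_1h_1\le d^2,\qquad \mu_2^2h_2\le d^2,\qquad \mu_j\le4K^3\omega(h_j). \tag{4.1}$$

Define

$$b(\xi):=\int_0^\xi\Big(\mu_1|\chi'(t/h_1)|+\tfrac34\mu_1^2\chi(t/h_1)+\tfrac34\mu_2^2\chi(t/h_2)\Big)dt,$$

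so that $|b|\le4d^2$. Let $g=(g_1,g_2)$, where

$$\begin{aligned}g_1&:=\mu_1h_1\chi(\xi/h_1)\psi(\zeta/h_1)+\chi(4\zeta/d)\big(b(\xi)-\Gamma\hat s\,w(y)\big),\\ g_2&:=\mu_2h_2\psi(\xi/h_2)\chi(8\zeta/d)+\epsilon\zeta\chi(4\zeta/d).\end{aligned}$$

The mapping $g$ is supported in the strip $|\zeta|\le d/2$, and different nodes have disjoint strips. Let $H$ be $H^0$ plus the sum of these mappings over all nodes. Direct evaluation gives (b) and (c).

*Smoothness.* Split $b$ into its three summands. Each term of $g$ then has first derivatives bounded by $C\mu$ and second derivatives bounded by $C\mu/h$, where $(\mu,h)$ is one of

$$(\mu_1,h_1),\qquad(\mu_2,h_2),\qquad(d,d),\qquad(|\epsilon|,d).$$

In every case $\mu\le C\omega(h)$, with $C$ independent of the node. Over a distance $t\le t_0$, the gradient of the term therefore changes by at most

$$C\omega(h)\min\{1,t/h\}\le C\omega(t).$$

Moreover, $\|g\|\le Cd$ and $\|g'\|\le C\omega(d)$. By separation, only finitely many nodes have $d$ above any positive level. So the series and its derivative converge uniformly. Two points meet at most two strips, and hence $H'$ has modulus $\omega$. Since $\partial_yH_2=1+O(K\omega(\delta))$, a small $\delta$ gives (a).

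*Monotonicity.* It suffices to verify

$$(\partial_yH_1+\partial_sH_2)^2\le4\,\partial_sH_1\,\partial_yH_2. \tag{4.2}$$

Outside the strips, the left side is at most $4w'(y)^2\le16w(y)$. The right side is at least $4\Gamma w(y)$, so (4.2) holds.

Inside a strip, put

$$p_1:=\mu_1\chi(\xi/h_1)\psi'(\zeta/h_1),\qquad p_2:=\mu_2\psi'(\xi/h_2)\chi(8\zeta/d).$$

Then $\partial_sH_2=p_2$ and $\partial_yH_1=p_1+p_0$, where

$$p_0=\Gamma w'(y)T(s)+\partial_y\big[\chi(4\zeta/d)(b(\xi)-\Gamma\hat s\,w(y))\big].$$

Since $\Gamma|T|\le2$, $\Gamma|\hat s|\le1$ and $|b|\le4d^2$, we have $|p_0|\le C_0d$ for some $C_0\ge1$ depending only on $\chi$. We fix $\Gamma:=8C_0^2$.

In the strip, $w\ge d^2/5$. Also $\chi(4\zeta/d)=1$ wherever $\psi(\zeta/h_1)$, $p_1$ or $p_2$ is nonzero. The first summand of $b'$ thus dominates the $s$-derivative of the first term of $g_1$, and

$$\partial_sH_1\ge\Gamma d^2/5+\tfrac34(p_1^2+p_2^2).$$

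By the Cauchy-Schwarz inequality,

$$(p_0+p_1+p_2)^2\le5p_0^2+\tfrac52(p_1^2+p_2^2)\le\tfrac{10}3\,\partial_sH_1.$$

As $\partial_yH_2\ge5/6$, this proves (4.2). □

Given such an $H$, write points of $\Re^3$ as $x=(R+s,\,1+y,\,x_3)$, and define

$$F(x):=\big(H_1(s,y)+x_3,\ H_2(s,y),\ R-s\big),\qquad\mathcal K:=\Re^3_+. \tag{4.3}$$

We call (4.3) a *model problem with modulus $\omega$*.

**Lemma 4.2** *A model problem is monotone and strictly feasible, and*

$$\bar X=\{(R+s,1,0):|s|\le R\}.$$

*The error bound $d(x)\le C\|\min\{x,F(x)\}\|$ holds whenever $\|\min\{x,F(x)\}\|<R$. Assumptions 3.1–3.3 hold at every solution with $|s|<R$.*

*Proof* The mapping $F$ is the sum of $(H,0)$ and an affine mapping with skew-symmetric linear part, so it is monotone. Since $F(R,2,1)=(1,1,R)$, the problem is strictly feasible. On the stated segment, $F=(0,0,R-s)$. Its points are therefore solutions, nondegenerate when $|s|<R$.

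Let $\varepsilon:=\|\min\{x,F(x)\}\|<R$. The function $H_2$ has the sign of $y$, and $|H_2|\ge\frac56|y|$. The second component of the residual thus gives $|y|\le\frac65\varepsilon$. The other two give $|s|\le R+\varepsilon$. Consequently $|H_1(s,y)|\le C\varepsilon$.

If $s\le0$, then $F_3\ge R$, so $|x_3|\le\varepsilon$. If $s>0$, then $x_1>R$, so $|H_1+x_3|\le\varepsilon$. In both cases $x$ is within $C\varepsilon$ of the segment. This identifies $\bar X$ and proves the error bound. □

The Newton step from a node depends only on the data of that node. We may therefore design a trajectory first and construct the problem afterwards.

**Lemma 4.3** *Let $x=(R+s,1+y,0)$ correspond to a node with $|y|$ small. Then $d(x)=|y|$ and $\|\Phi(x)\|=|\phi(1+y,y)|$, where $\phi(1+y,y)=-y+O(y^2)$. For $c>0$, put*

$$\eta:=\frac{\mu_1\mu_2}{\sigma+c},\qquad D:=1+\epsilon+c+\lambda-\eta,$$

*where $\lambda\in[0,y^2]$, defined in the proof, depends only on $y$. Then $N_c(x)=x+(\Delta s,\Delta y,0)$, with*

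$$\Delta y=-\frac{y+\lambda(1+y)}{D},\qquad \Delta s=-\frac{\mu_1\Delta y}{\sigma+c}. \tag{4.4}$$

*In particular,*

$$y^+:=y+\Delta y=\frac{(\epsilon+c-\eta)y-\lambda}{D}. \tag{4.5}$$

*Proof* Here $F(x)=(0,y,R-s)$, which gives the formula for $\|\Phi(x)\|$. The matrices $A$ and $B$ are diagonal, with $(A_1,B_1)=(0,1)$ and $(A_3,B_3)=(1,0)$. With $z=((1+y)^2+y^2)^{1/2}$, define

$$\lambda:=\frac{A_2}{B_2}=\frac{z-1-y}{z-y}=\tfrac12y^2+O(|y|^3).$$

Since $\Phi=-(Ax+BF)$, the third Newton equation says that $x_3$ stays zero. The other two are

$$(\sigma+c)\Delta s+\mu_1\Delta y=0,\qquad \mu_2\Delta s+(1+\epsilon+c+\lambda)\Delta y=-y-\lambda(1+y).$$

We have $D>0$, because $\eta\le2/3$ and $1+\epsilon\ge5/6$. Solving the two equations gives (4.4) and (4.5). □

## 5 Sharp thresholds

We first tie the proximal parameter to the residual, and then return to Algorithm 2.1.

### 5.1 Parameters determined by the residual

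Let $\hat c:(0,\infty)\to(0,\infty)$ be any function with $\hat c(t)\to0$ as $t\to0$.

**Algorithm 5.1** (One full Newton step per subproblem)

Step 0. Fix $x^0\in\Re^n$, and let $k=0$.

Step 1. Stop if $\Phi(x^k)=0$.

Step 2. Put $c_k=\hat c(\|\Phi(x^k)\|)$ and $x^{k+1}=N_{c_k}(x^k)$. Increase $k$ by one and return to Step 1.

Write $x^+$ for the successor of $x$. The critical amount of regularization is $m_1(t)^2$.

**Theorem 5.1** *Let $\omega$ be a modulus.*

(a) *If $m_1(t)^2/\hat c(t)\to0$ as $t\to0$, then under Assumptions 3.1–3.3 we have $d(x^+)/d(x)\to0$ as $x\to x^*$ with $x\notin\bar X$.*

(b) *Otherwise, there are a model problem with modulus $\omega$ and starting points tending to its nondegenerate solution $(R,1,0)$, from each of which Algorithm 5.1 alternates forever between two points that are not solutions.*

*Proof* (a) Put $t=\|\Phi(x)\|$ and $c=\hat c(t)$. Since $t\asymp d=d(x)$, we have $m_1(d)^2/c\to0$. Theorem 3.1 gives

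$$d(x^+)/d\le C\big(c+\omega(d)+m_1(d)/\sqrt c\big)\to0.$$

(b) For some $K_0$, there are arbitrarily small $t$ with $c:=\hat c(t)\le K_0m_1(t)^2$. For such a $t$, choose $y_\pm=\pm t+O(t^2)$ with $|\phi(1+y_\pm,y_\pm)|=t$. We may assume that $t/2\le|y_\pm|\le2t$. We place a node at each of these two heights. The algorithm uses the same parameter $c$ at both.

At both nodes take $\mu_2:=K_1m_1(t)$, where $K_1:=2(4\Gamma+K_0)$. Then $\Gamma w(y_\pm)+c\le\mu_2^2/2$. As $\mu_1$ runs from $0$ to $\mu_2$, the quantity

$$\eta=\frac{\mu_1\mu_2}{\Gamma w(y_\pm)+c+\frac34(\mu_1^2+\mu_2^2)}$$

runs from $0$ to at least $1/2$. At each node, choose $\mu_1$ so that $\eta=1/2$.

By (4.4), the step from height $y_\pm$ ends at height $y_\mp$ exactly when

$$\tfrac12+\epsilon+c+\lambda=\frac{y_\pm+\lambda(1+y_\pm)}{y_\pm-y_\mp}.$$

The right side is $\frac12+O(t)$. This determines an $\epsilon=O(t+c)=O(\omega(t))$ at each node.

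With these choices, $\Delta s=-\Delta y/(2\mu_2)$ at both nodes. Put

$$s_+:=0,\qquad s_-:=\frac{y_+-y_-}{2\mu_2}.$$

Then $0<s_-\le2/K_1<R$, and the Newton step maps each of the two points to the other.

The bounds required of a node hold with a constant $K$ independent of $t$. Let $t$ run through a small and rapidly decreasing sequence of admissible values. The resulting family is separated, and Lemma 4.1 supplies the problem. □

*Remark 5.1* No rule $\hat c$ works for all continuously differentiable problems. Choose $t_j\downarrow0$ with $t_j\le1$ and $\hat c(t_j)\le4^{-j}$, and let $\omega(t)=\sum_{j\ge1}2^{-j}\min\{1,t/t_j^2\}$. Then $m_1(t_j)\ge\omega(t_j^2)\ge2^{-j}$, so part (b) applies.

For Hölder moduli and power rules, the rate can be determined completely. With $\beta_1,\beta_2$ from (2.3), define

$$\gamma(\nu,\theta):=\min\Big\{\theta,\ \nu,\ \beta_1-\theta+\max\{\beta_2,\theta/2\}\Big\}. \tag{5.1}$$

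**Theorem 5.2** *Let $\omega(t)=t^\nu$ with $0<\nu\le1$, and let $\hat c(t)=t^\theta$ with $\theta>0$.*

(a) *Suppose that $\theta<4\nu/(1+\nu)$. Then $\gamma=\gamma(\nu,\theta)>0$. Under Assumptions 3.1–3.3, Algorithm 5.1 started sufficiently near $x^*$ stops at, or converges to, a solution, and*

$$d(x^{k+1})\le Cd(x^k)^{1+\gamma}.$$

(b) *For the same $\theta$, some model problem with modulus $\omega$ has an infinite trajectory that converges to a nondegenerate solution and satisfies $d(x^{k+1})\asymp d(x^k)^{1+\gamma}$ for all $k$.*

(c) *If $\theta\ge4\nu/(1+\nu)$, some model problem with modulus $\omega$ has cycles of period two starting arbitrarily close to a nondegenerate solution.*

*Proof* Note that $4\nu/(1+\nu)=2\beta_1$. Part (c) is therefore a case of Theorem 5.1(b). Assume from now on that $\theta<2\beta_1$. The last entry in (5.1) is at least $\beta_1-\theta/2$, so $\gamma>0$. Since $\beta_1\le1$, we also have $\beta:=\min\{1,1+\beta_1-\theta\}>0$.

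(a) Here $c\asymp d^\theta$, so Theorem 3.1 applies in a small ball about $x^*$. After shrinking the ball, we have

$$d(x^+)\le Cd^{1+\gamma}\le d/2,\qquad\|x^+-x\|\le Cd^\beta.$$

As long as the iterates remain in the ball, their total path length is at most $Cd(x^0)^\beta/(1-2^{-\beta})$. If $x^0$ is close enough to $x^*$, they never leave it. The assertions follow.

(b) Let $K=2$, and start from $s_0=0$ and a small $y_0>0$. At the current point $(s_k,y_k)$, put $d=|y_k|$ and $c=|\phi(1+y_k,y_k)|^\theta\asymp d^\theta$. Choose the node data as below, and define $(s_{k+1},y_{k+1})$ by (4.4).

*Case 1: $\gamma=\min\{\theta,\nu\}$.* Take $\mu_1=\mu_2=0$ and $\epsilon=2d^\nu$. Since $\lambda\le d^{1+\nu}$, (4.5) gives

$$|y_{k+1}|\asymp(d^\nu+d^\theta)d\asymp d^{1+\gamma}.$$

*Case 2: $\gamma<\min\{\theta,\nu\}$.* Take $\epsilon=0$, $\mu_1=d^{\beta_1}$ and $\mu_2=d^{\max\{\beta_2,\theta/2\}}$. Then $\sigma+c\asymp d^\theta$, so $\eta\asymp d^\gamma$. Both $c$ and $\lambda/d$ are $o(\eta)$. Again (4.5) gives $|y_{k+1}|\asymp d^{1+\gamma}$.

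In both cases $|s_{k+1}-s_k|\le Cd^\beta$. If $y_0$ is small, induction gives $0<|y_{k+1}|\le|y_k|/4$ and $\sum_k|s_{k+1}-s_k|\le R/2$. We have thus defined a separated family of nodes. By Lemmas 4.1–4.3, it is a trajectory for a model problem, and its limit is nondegenerate. □

For $\nu=1$ and $0<\theta<2$, the exact worst-case order is $\min\{1+\theta,3-\theta\}$. For $\theta=1$ and $\nu>1/3$, it is

$$\frac{2\nu}{1+\nu}+\max\Big\{\nu,\frac12\Big\}.$$

*Remark 5.2* Theorems 3.1, 5.1 and 5.2 also hold for a monotone equation $F(x)=0$ and the regularized Newton step $x-(F'(x)+cI)^{-1}F(x)$. In that setting, Assumptions 3.1 and 3.2 are replaced by $d(x)\le C\|F(x)\|$ near $x^*$. The proofs are the same, with $\Phi=-F$, $A=0$ and $B=Q=I$. The examples are the planar equations $H=0$ near their solutions $(s,0)$ with $|s|<R$, and $\lambda=0$ in Lemma 4.3.

### 5.2 Geometric parameters

We now study the first Newton point $x_N^k$ along Algorithm 2.1. Put $a:=\ln(1/\alpha)$ and $d_k:=d(x^k)$.

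**Lemma 5.1** *Let an infinite sequence generated by Algorithm 2.1 converge to a point $x^*$ satisfying Assumptions 3.1–3.3. Then, for large $k$,*

$$\|p^k-\bar x^k\|\le Cc_kd_k,\qquad 2\ln(1/d_k)\ge ak^2-Ck.$$

*Proof* By (2.8), $\|p^k-x^k\|\le d_k$. Since $\Phi^k(p^k)=0$, we get $\|\Phi(p^k)\|\le Cc_kd_k$, and hence $d(p^k)\le Cc_kd_k$.

For a unit vector $u\in S$, take $x'=\bar p^k\pm\ell u$ in (2.8). This gives

$$\ell\,|\langle x^k-p^k,u\rangle|\le d_k\,d(p^k).$$

The component of $x^k-p^k$ in $S$ is $\bar x^k-\bar p^k$, so the first assertion follows.

The mapping $F^k$ is strongly monotone with constant $c_k$ and uniformly Lipschitz near $x^*$. The standard residual error bound [5, Theorem 2.3.3], whose proof uses the Lipschitz property only between the given point and the solution, and (F2) give

$$\|x^{k+1}-p^k\|\le Cc_k^{-1}\|\Phi^k(x^{k+1})\|\le Cc_k^2\|x^{k+1}-x^k\|^2.$$

The last inequality is Criterion 2.1(0). For large $k$, it follows that $\|x^{k+1}-x^k\|\le2d_k$ and $d_{k+1}\le Cc_kd_k$. Taking logarithms and summing proves the second assertion. □

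**Theorem 5.3** *Fix $\alpha,c_0\in(0,1)$. Let an infinite sequence generated by Algorithm 2.1 converge to a point satisfying Assumptions 3.1–3.3.*

(a) *If $\omega(t)=t^\nu$ and $(1-\nu)/2<r<1$, then $x_N^k$ satisfies Criterion 2.1($r$) for all large $k$.*

(b) *If $\omega=\omega_\kappa$ and $\kappa>\sqrt{\ln(1/\alpha)}$, then $x_N^k$ satisfies Criterion 2.2 for all large $k$, with geometrically decreasing $\eta_k$.*

*Both thresholds are exact. In each of the following cases, there are a model problem and an infinite run of Algorithm 2.1, converging to a nondegenerate solution, with the stated property.*

(c) *If $\omega(t)=t^\nu$ and $0\le r\le(1-\nu)/2$, then $x_N^k$ violates Criterion 2.1($r$) for all large $k$.*

(d) *If $\omega=\omega_\kappa$ and $0<\kappa\le\sqrt{\ln(1/\alpha)}$, then $\|x_N^k-p^k\|\ge\frac12\|x_N^k-x^k\|>0$ for all large $k$.*

*Proof* (a) Put $\Delta_k=x_N^k-x^k$. Lemma 2.1 gives $\|\Delta_k\|\le Cd_k/c_k$. By Lemma 5.1, this tends to zero faster than every power of $c_k$. The Jacobians of $\Phi^k$ are uniformly $\nu$-Hölder near the limit, so the Newton equation gives $\|\Phi^k(x_N^k)\|\le C\|\Delta_k\|^{1+\nu}$.

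Squaring $\phi+x+y=z$ in the Jordan product yields $2x\circ y=-\phi\circ(\phi+2x+2y)$. Hence $f^k\le C\|\Phi^k\|^2$ near the limit, and

$$f^k(x_N^k)\le C\|\Delta_k\|^{4(1-r)}\,\|\Delta_k\|^{4r-2(1-\nu)}.$$

The last factor is $o(c_k^6)$, and the denominator in the criterion is bounded. This proves (a).

(b) By Lemma 5.1 and (2.4),

$$m_1(d_k)/c_k\le Ce^{-(\kappa\sqrt a-a)k},\qquad\omega(d_k)\le Ce^{-\kappa\sqrt{a/2}\,k}.$$

Both bounds decrease geometrically, so Theorem 3.1 applies for large $k$. Together with Lemma 5.1, it gives

$$\|x_N^k-\bar x^k\|+\|p^k-\bar x^k\|\le C\vartheta^kd_k$$

for some $\vartheta\in(0,1)$. In particular, $\|x_N^k-x^k\|\ge d_k/2$ for large $k$. Criterion 2.2 follows.

For (c) and (d), put $y_0=1$, $y_{k+1}=c_ky_k/(1+c_k)$ and $x^k=(R,1+y_k,0)$. Place nodes at $(0,y_k)$ for all $k\ge k_0$, with $k_0$ large. They are separated, and the earlier $y_k$ lie outside their intervals. Whatever the other node data are, $F(x^k)=(0,y_k,R)$ for every $k$. Thus $F^k(x^{k+1})=(0,0,R)$, so $x^{k+1}=p^k$. This is a run of Algorithm 2.1 converging to $(R,1,0)$.

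(c) Take $\mu_1=\mu_2=0$ and $\epsilon=2y_k^\nu$. Then $\Delta s=0$ and $|\Delta y|\le2y_k$. By (4.5), for large $k$,

$$y^+-y_{k+1}=\frac{\epsilon y_k-\lambda(1+c_k+c_ky_k)}{(1+c_k)D}\ge\tfrac12y_k^{1+\nu}.$$

Since $\partial_yH_2\ge5/6$ and $F_2^k(p^k)=0$, we have $F_2^k(x_N^k)\ge\frac5{12}y_k^{1+\nu}$. This quantity tends to zero, while the second coordinate of $x_N^k$ tends to 1. By (F2), $f^k(x_N^k)\ge y_k^{2+2\nu}/C$. The right side of Criterion 2.1($r$) is at most $Cc_k^6y_k^{2+2\nu}$, so the criterion fails.

(d) Here $2\ln(1/y_k)=ak^2+O(k)$. By (2.4), $m_1(y_k)\asymp e^{-\kappa\sqrt a\,k}$. Since $\kappa\le\sqrt a$, we have $c_k\le Km_1(y_k)$ for some $K$. We may therefore take $\mu_1=c_k$ and $\mu_2=\epsilon=0$.

Then $\sigma=o(c_k)$, and (4.4) gives $|\Delta s|/|\Delta y|\to1$. The point $p^k$ has $s=0$. Hence

$$\frac{\|x_N^k-p^k\|}{\|x_N^k-x^k\|}\ge\frac{|\Delta s|}{\sqrt{\Delta s^2+\Delta y^2}}\to\frac1{\sqrt2}.\qquad\square$$

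With $\nu=1$, part (a) recovers [15, Theorem 4.3] without strict feasibility or Assumption 4.4 of that paper, and with a locally Lipschitz Jacobian in place of second derivatives. Part (d) shows that continuous differentiability alone does not suffice even for Rockafellar's criterion.

## 6 Conclusions

Near a nondegenerate solution with a local error bound, the amount of regularization needed by one full Newton step is governed by $m_1(d)^2$. Vanishing parameters that dominate this quantity give superlinear contraction of the distance to the solution set. Every other vanishing residual-based rule admits cycles. For Hölder Jacobians this yields the threshold $4\nu/(1+\nu)$, and below it the exact worst-case order is $1+\gamma(\nu,\theta)$.

The cycling results concern full steps, and a line search may break the cycles. The examples also have nonsymmetric Jacobians. When $F'$ is symmetric, Lemma 3.2 and Theorem 3.1 hold with $m_1$ in place of $m_2$. We have not determined whether the resulting rates are sharp for that smaller class.
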